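# THE SPEED OF MEAN GLIVENKO–CANTELLI CONVERGENCE FOR EMPIRICAL CURRENTS, AND THE LEAST AREA SPANNED BY A RANDOM WALK

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Gänssler [8] carried Dudley's estimate [5] of the speed of mean Glivenko–Cantelli convergence over to the empirical measure $Q_n$ of the transitions of a Markov process under Doeblin's condition. In Euclidean space a transition is an oriented segment, and the sum of the first $n$ segments is the *empirical current* $J_n$. It acts on a 1-form $\omega$ by $J_n(\omega)=nQ_n[f_\omega]$, where $f_\omega(x,y)$ is the integral of $\omega$ from $x$ to $y$. The counterpart of Dudley's $BL^*$-norm for currents is Whitney's flat norm, which is tied to the least area of a surface spanning the path.

For a fixed Doeblin process in a bounded convex set, Corollary 3.2 of [8] applies to the functions $f_\omega$. Its constants degenerate when the steps are short compared with the state space. Here we treat that regime and find the exact speed.

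Let $d\ge3$, and let the steps be i.i.d. and centered, with nonsingular covariance $\Sigma$ and an exponential moment. We show that there is a constant $\kappa=\kappa(\Sigma)\in(0,\infty)$ with two properties.

(a) The least area spanned by the closed polygon of the first $n$ steps, in the sense of real currents, is asymptotic to $\kappa\, n\log n$ (Theorem 3.1).

(b) On the torus of side $L$, if $L^2=O(n)$ and $n=o(L^d)$, the mean flat norm of $J_n/n$, normalized as in Section 2, is asymptotic to
$$\frac{2\kappa}{d-2}\,\log\frac{L^d}{n}\qquad\text{(Theorem 4.1).}$$

Both statements persist when the steps are bounded functions of a Markov process fulfilling Doeblin's condition in its one-step form, with stationary mean zero and nonsingular asymptotic covariance (Corollary 4.1). For the simple random walk, the mean in (b) has the exact order $\log(1+(L^d/n)^{1/2})$ for all $n\ge L^2$ (Theorem 4.2). So the empirical current converges only for $n\gg L^d$, although the walk spreads over the torus in about $L^2$ steps. A further consequence is that Gromov's averaged Dehn function [9] of $\mathbf Z^d$, $d\ge3$, has the exact order $n\log n$ (Corollary 3.1).

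For that function Bogopolski and Ventura [4] obtained the upper bound $O(n\log^2n)$ and Young [13] obtained $O(n\log n)$. We know of no earlier lower bound of this order. Manin [10] found the order of the least area for polygons through independent uniform points of a cube, whose steps are long. Empirical currents have also been studied through Sobolev regularity [7], large deviations [2], and concentration for a fixed form [1].

The lower bound in (a) comes from forms attached to bottlenecks of the path on all scales (Lemma 3.2). The main tool for (b) is a localization of test forms which loses nothing in the constant (Lemma 3.3). We do not compute $\kappa$, and we do not treat the plane.

**2. Definitions and preliminaries.** Throughout, $d\ge3$. The letters $C,c$ denote positive constants which may change from line to line. Unless otherwise stated they depend only on $d$ and the law of the steps. We write $\|Y\|_2:=(E|Y|^2)^{1/2}$.

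For a 1-form $\omega$ on $\mathbf R^d$ let $|\omega|$ be the supremum of its Euclidean norm. Let $|d\omega|$ be the supremum of $|d\omega_x(v,w)|$ over all $x$ and all orthonormal $v,w$. A *chain* $J$ is a finite linear combination of oriented segments $[x,y]$, and $J(\omega)$ is the line integral. For $0<\lambda\le\infty$ put
$$\mathbf F_\lambda(J):=\sup\{J(\omega):\ \omega\text{ smooth},\ |d\omega|\le1,\ |\omega|\le\lambda\}.$$
Then $\mathbf F_1$ is the flat norm. For closed $J$, $\mathbf F_\infty(J)$ is by duality the least mass of a real 2-current with boundary $J$ (see [6], 4.1.12). We call it the *area* of $J$.

On the torus of side $L$ we use $L\mathbf Z^d$-periodic forms and put
$$\mathbf F^L(J):=\sup\{J(\omega):|d\omega|\le1,\ |\omega|\le L\},\qquad \mathbf M^L(J):=\sup\{J(\omega):|\omega|\le1\}.$$
Thus $\mathbf F^L\le\mathbf F_\infty$. All these quantities are translation invariant. Dilating $J$, $\lambda$ and $L$ by a factor $a$ multiplies $\mathbf F_\lambda$ and $\mathbf F^L$ by $a^2$. If we rescale to the unit torus and let each step take time $L^{-2}$, then $n^{-1}\mathbf F^L(J_n)$ is exactly the flat norm of the time-averaged current.

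By mollification we may also test with locally Lipschitz forms, the bound on $d\omega$ holding almost everywhere. If $J$ bounds a sum of triangles of total area $T$, Stokes' theorem gives $|J(\omega)|\le T|d\omega|$, and only the values of $d\omega$ near the triangles matter. For a Lipschitz function $0\le\chi\le1$,

(2.1) $$|d(\chi\omega)|\le|d\omega|+|\nabla\chi|\,|\omega|.$$

Let $\eta$ be a smooth kernel of integral one. Cartan's formula gives
$$\omega(x)-\omega(x-z)=\int_0^1(i_zd\omega+d\,i_z\omega)(x-tz)\,dt.$$
Averaging against $\eta(z)$, we obtain

(2.2) $$\omega=\omega*\eta+\omega'+dg,\qquad|\omega'|\le m_\eta|d\omega|,\quad|g|\le m_\eta|\omega|,$$

where $m_\eta:=\int|z||\eta(z)|\,dz$.

HYPOTHESIS (R). *$S_n=\xi_1+\cdots+\xi_n$, where the $\xi_i$ are i.i.d. in $\mathbf R^d$ with mean zero, nonsingular covariance $\Sigma$, and $Ee^{a|\xi_1|}<\infty$ for some $a>0$.*

For $a<b$ put
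$$J_{a,b}:=\sum_{a<i\le b}[S_{i-1},S_i],\qquad\Gamma_{a,b}:=J_{a,b}-[S_a,S_b].$$
So $\Gamma_{a,b}$ is the path closed by its chord. Let $J_n:=J_{0,n}$ and $A_n:=\mathbf F_\infty(\Gamma_{0,n})$. If the walk starts uniformly on the torus, its current has mean zero, so no centering is needed.

We use two classical facts on Brownian motion [11]. A planar Brownian path has Lebesgue measure zero almost surely. Standard Brownian motion in $\mathbf R^d$, started at distance $r>r_0$ from a point, ever comes within distance $r_0$ of it with probability $(r_0/r)^{d-2}$. We also use the following strong approximation.

THEOREM 2.1 (Zaitsev [14]). *Under Hypothesis (R), the walk and a Brownian motion $B$ with covariance $\Sigma$ can be defined on one probability space so that $\max_{i\le n}|S_i-B(i)|=O(\log n)$ almost surely.*

The next bisection is the one used in [13]. With $h:=\lfloor(a+b)/2\rfloor$, the chain $\Gamma_{a,b}-\Gamma_{a,h}-\Gamma_{h,b}$ bounds the triangle $S_aS_hS_b$. Repeating this, we write $\Gamma_{a,b}$ as the boundary of $\lceil\log_2(b-a)\rceil$ generations of triangles. Let $T_{a,b}$ be their total area.

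LEMMA 2.1. *Under Hypothesis (R), $A_n\le T_{0,n}$ and $\|T_{0,n}\|_2\le Cn\log n$.*

PROOF. The triangle belonging to $[a,b]$ has area at most $\frac12|S_h-S_a||S_b-S_h|$. By independence this has $L^2$-norm at most $C(b-a)$. Hence each generation contributes at most $Cn$. $\square$

**3. The least area spanned by the path.** We shall see that each scale between $1$ and $n^{1/2}$ contributes an area of order $n$, and that the total is detected by forms of amplitude $\lambda n^{1/2}$, however small the constant $\lambda$ is. For Gaussian steps with covariance $\Sigma$ put
$$\kappa=\kappa(\Sigma):=\inf_{q\ge2}\frac{EA_q}{q\log q}.$$
This is finite, and $\kappa(a\Sigma)=a\kappa(\Sigma)$ for $a>0$.

LEMMA 3.1. *For Gaussian steps, $A_n/(n\log n)\to\kappa$ in $L^1$.*

PROOF. The chain $\Gamma_{0,qr}$ is the sum of $r$ closed polygons of $q$ steps and the closed polygon through $S_0,S_q,\dots,S_{qr}$. The latter is a copy of $\Gamma_{0,r}$ dilated by $q^{1/2}$. Hence $a(n):=EA_n/n$ satisfies $a(qr)\le a(q)+a(r)$, and $a(q^j)\le ja(q)$.

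Expand $n$ in base $q$. This cuts the path into stretches of lengths $q^j\le n$, at most $q-1$ of each length. Triangulate the polygon of their chords from $S_0$. Its mean area is at most $Cn^{1/2}\sum_j(q-1)q^{j/2}\le C_qn$. Therefore
$$EA_n\le a(q)\,n\log n/\log q+C_qn,$$
and $EA_n/(n\log n)\to\kappa$ follows from the definition of $\kappa$.

Now cut the path into $K$ stretches of nearly equal length. Up to a term of mean $O(n)$ for fixed $K$, $A_n$ is at most the sum of their $K$ independent areas. This sum has mean $(\kappa+o(1))n\log n$. By Lemma 2.1 its standard deviation is at most $CK^{-1/2}n\log n$. As $K$ is arbitrary, $E(A_n/(n\log n)-\kappa)_+\to0$. Together with the convergence of the means this proves the lemma. $\square$

LEMMA 3.2. $\kappa>0$.

PROOF. An invertible linear map changes areas by a bounded factor. So let $S_i=B(i)$ with $B$ standard.

Consider the scales $t=5^j$ with $n^{1/4}\le t\le n^{1/2}$. For each of them consider the $\lfloor n/t^2\rfloor$ time intervals $[a,a+t^2]\subset[0,n]$ with $a$ a multiple of $t^2$. Given such an interval, write points as $B(a)+t(y,z)$ with $y\in\mathbf R$, $z\in\mathbf R^{d-1}$. Let $p$ be the point with $y=10$, $z=0$. Call the interval a *bottleneck* if

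(i) during the interval $B$ stays in $\{|z|\le1\}$, and it ends with $y\ge20$;

(ii) at all other times in $[0,n]$, $B$ has distance more than $9t$ from $p$.

By scaling, (i) has a fixed positive probability. Given the motion during the interval, the future and the reversed past are independent Brownian motions. Under (i) both start at distance at least $10t$ from $p$, so each satisfies (ii) with probability at least $1/10$. Thus every interval is a bottleneck with probability at least some $p_0>0$.

Let $\Omega_n$ be the event that on $[0,n]$ the interpolating polygon stays within $n^{1/4}$ of $B$. Then $P(\Omega_n)\to1$. Assume $\Omega_n$, and attach to each bottleneck the form
$$\theta:=t\,(1-|y-10|)_+\,\min\{1,(3-|z|)_+\}\,dx_1 .$$
It satisfies $|\theta|\le t$ and $|d\theta|\le1$, and it is supported within distance $\sqrt{10}\,t$ of $p$.

Outside the interval the polygon keeps distance $8t$ from $p$. Inside the interval it lies in $\{|z|\le1\}$, where $\theta$ is the differential of a function of $y$, and it runs from $y=0$ to $y\ge20$. Hence $J_n(\theta)=t^2$.

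Two bottlenecks of the same scale have forms with disjoint supports. Indeed, the polygon of the second passes within $t$ of its own center, so the centers are at least $7t$ apart.

Moreover, $d\theta$ is supported in $\{9\le y\le11,\ 2\le|z|\le3\}$. Every point of this set has distance between $t$ and $4t$ from the trace of $J_n$. So the supports of the $d\theta$ belonging to different scales are disjoint too.

The sum $\omega$ of all these forms therefore has $|d\omega|\le1$ and $|\omega|\le2n^{1/2}$. On $\Omega_n$,
$$A_n\ge\Gamma_{0,n}(\omega)\ge\sum_{\text{bottlenecks}}t^2-2n^{1/2}|S_n|.$$
Each scale contributes at least $(p_0-o(1))n/2$ to the expectation, and there are at least $c\log n$ scales. $\square$

The next lemma is a dual form of the principle, found in [6], that flat 2-chains do not charge sets with null projections. Write $K_t$ for the open $t$-neighborhood of a set $K$.

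LEMMA 3.3. *Let $K\subset\mathbf R^d$ be compact, and let its projections on all coordinate 2-planes have measure zero. Let $\lambda>0$ and $0<\varepsilon<1$. Then there is a $t>0$ such that for every smooth $\omega$ with $|d\omega|\le1$ there is a Lipschitz form $\bar\omega$ with*
$$|\bar\omega|\le\lambda,\qquad|d\bar\omega|\le1+2\varepsilon,\qquad|d\bar\omega-d\omega|\le\varepsilon\ \text{ on }K_t.$$

PROOF. We first construct, for each $s>0$, a number $t(s)<s/2$ independent of $\omega$ and a form $\omega^s$ vanishing outside $K_s$, such that

(3.1) $$|\omega^s|\le C_0s,\qquad|d\omega^s|\le C_0,\qquad|d\omega^s-d\omega|\le\varepsilon\ \text{ on }K_{t(s)}.$$

Here $C_0$ depends only on $d$.

Apply (2.2) with a fixed smooth, compactly supported probability kernel, dilated by $s$. Put
$$G:=d\omega*\eta=\sum_{i<j}G_{ij}\,dx_i\wedge dx_j.$$
Then $|G_{ij}|\le1$, $|\nabla G_{ij}|\le C/s$, $|\omega'|\le Cs$ and $d\omega'=d\omega-G$.

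Let $\delta>0$. For $i<j$ choose a smooth, compactly supported function $0\le\psi_{ij}\le1$ of $(x_i,x_j)$ which equals one near the projection of $K$ and has integral at most $\delta^2$. Convolution with the rotated gradient of the planar Newtonian kernel gives a smooth form $\alpha_{ij}$ in these two variables with
$$d\alpha_{ij}=\psi_{ij}\,dx_i\wedge dx_j,\qquad|\alpha_{ij}|\le\sup_v\int\frac{\psi_{ij}(w)}{2\pi|v-w|}\,dw\le2\delta .$$
The form $\omega'':=\omega'+\sum G_{ij}\alpha_{ij}$ satisfies
$$d\omega''=d\omega-\sum(1-\psi_{ij})G_{ij}\,dx_i\wedge dx_j+\sum dG_{ij}\wedge\alpha_{ij}.$$
Take $\delta=c\varepsilon s$, so that the last sum has norm at most $\varepsilon$. Then $|\omega''|\le Cs$ and $|d\omega''|\le C$.

Choose $t(s)<s/2$ so small that all $\psi_{ij}$ equal one on $K_{t(s)}$. Put $\omega^s:=\chi\omega''$, where $\chi=1$ on $K_{s/2}$, $\chi=0$ outside $K_s$, and $|\nabla\chi|\le2/s$. Then (3.1) follows from (2.1).

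Now let $s_1:=\lambda/C_0$ and $s_{j+1}:=t(s_j)$. With an integer $N\ge C_0/\varepsilon$ put
$$\bar\omega:=N^{-1}\sum_{j=1}^N\omega^{s_j}.$$
A point lies in $K_{s_j}\setminus K_{s_{j+1}}$ for at most one $j$. For every other $j$, the norm of $d\omega^{s_j}$ at that point is at most $1+\varepsilon$. Hence $|d\bar\omega|\le1+\varepsilon+C_0/N$. The other two assertions hold with $t:=s_{N+1}$. $\square$

THEOREM 3.1. *Under Hypothesis (R), for every $0<\lambda\le\infty$,*
$$\frac{\mathbf F_{\lambda\sqrt n}(\Gamma_{0,n})}{n\log n}\to\kappa(\Sigma)\in(0,\infty)\qquad\text{in }L^1 .$$
*In particular $A_n/(n\log n)\to\kappa(\Sigma)$ in $L^1$.*

PROOF. By Lemma 2.1 it suffices to prove convergence in probability.

First let the steps be Gaussian and $\lambda<\infty$. Let $\Gamma$ be the closed polygon through the points $B(i/n)$, $0\le i\le n$, and let $T$ be the total area of its triangles. By scaling and Lemma 3.1 we have to show that $\mathbf F_\infty(\Gamma)-\mathbf F_\lambda(\Gamma)=o(\log n)$ in probability.

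Almost surely Lemma 3.3 applies to $K:=B[0,1]$. Fix such a path, fix $\varepsilon$, and take the corresponding $t$. By uniform continuity there is a $g$ such that, for all large $n$, the triangles beyond generation $g$ lie in $K_t$. The first $g$ generations have total area at most $2^g(\operatorname{diam}K)^2$. So for every smooth $\omega$ with $|d\omega|\le1$,
$$\Gamma(\omega)\le\Gamma(\bar\omega)+\varepsilon T+4\cdot2^g(\operatorname{diam}K)^2 .$$
Since $\Gamma(\bar\omega)\le(1+2\varepsilon)\mathbf F_\lambda(\Gamma)$ and $\mathbf F_\lambda(\Gamma)\le T$, we get almost surely
$$0\le\mathbf F_\infty(\Gamma)-\mathbf F_\lambda(\Gamma)\le3\varepsilon T+O(1).$$
By Lemma 2.1, $T/\log n$ is bounded in $L^2$. As $\varepsilon$ is arbitrary, the Gaussian case follows.

In the general case use the coupling of Theorem 2.1. Let $\Gamma^B_{0,n}$ be the closed polygon through the $B(i)$. Cut both paths into stretches of $u:=\lceil\log^4n\rceil$ steps, the last possibly shorter. By Lemma 2.1 the closed polygons of the stretches have total mean area $O(n\log u)$.

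The two closed polygons formed by the chords have mean length $O(nu^{-1/2})$, and corresponding vertices are $O(\log n)$ apart. Splitting each quadrilateral between them into two triangles shows that their difference has area $o(n)$ in probability. Thus $\mathbf F_\infty(\Gamma_{0,n}-\Gamma^B_{0,n})=O(n\log\log n)$ in probability. Since every $\mathbf F_\lambda$ is a seminorm bounded by $\mathbf F_\infty$, the theorem follows. $\square$

Every disc spanning $\Gamma_{0,n}$ has area at least $A_n$, and the triangles of Lemma 2.1 form such a disc. So the least area of a spanning disc also has mean of exact order $n\log n$.

A closed path in $\mathbf Z^d$ is a relation in the standard presentation of this group. Its *Dehn area* is the least number of conjugates of the defining commutators and their inverses whose product it is.

COROLLARY 3.1. *Let the simple random walk on $\mathbf Z^d$, $d\ge3$, be conditioned on $S_n=0$, with $n$ even. Then $A_n/(n\log n)\to\kappa(I/d)$ in $L^1$, and the mean Dehn area lies between $cn\log n$ and $Cn\log n$. The same holds for the lazy walk, with its own covariance.*

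PROOF. Let $0<\delta<1/2$ and $n':=\lfloor(1-\delta)n\rfloor$. By the local limit theorem, for large $n$ the conditional law of the first $n'$ steps has density at most $C\delta^{-d/2}$ with respect to the unconditional law. That of the remaining steps has density at most $C$.

Since $S_n=S_0$, we have $\Gamma_{0,n}=\Gamma_{0,n'}+\Gamma_{n',n}$. So $|A_n-A_{n'}|\le T_{n',n}$, which has conditional mean at most $C\delta n\log n$. Apply Theorem 3.1 to $A_{n'}$ and let $\delta\to0$.

Each commutator bounds a unit square, so the Dehn area is at least $A_n$. The upper bound is that of [13]: run the bisection with shortest lattice paths in place of chords. A lattice loop of length $\ell$ has Dehn area $O(\ell^2)$, and each half of the conditioned walk has bounded density. $\square$

**4. The speed of convergence on the torus.** Put
$$m:=(L^d/n)^{2/(d-2)}.$$
We shall find that stretches of fewer than $m$ steps hardly interact on the torus, while the longer scales together contribute only $O(n)$. As in [8], the upper estimate begins with a variance bound. It is then used in the Fourier manner of [3].

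Let $\varphi$ be the characteristic function of $\xi_1$, and let $\hat J_n(k)\in\mathbf C^d$ be the integral of $e^{ik\cdot x}\,dx$ along $J_n$.

LEMMA 4.1. *Under Hypothesis (R), if $\varphi(k)\ne1$, then*
$$\|\hat J_n(k)\|_2\le Cn^{1/2}\bigl(1+|k|^2/|1-\varphi(k)|\bigr),$$
*where $C$ depends only on $\Sigma$.*

PROOF. Write $\hat J_n(k)=\sum_je^{ik\cdot S_{j-1}}Y_j$ with $Y_j:=\xi_j\int_0^1e^{itk\cdot\xi_j}dt$. We have $|Y_j|\le|\xi_j|$, and $|EY_j|\le C|k|$ because $E\xi_j=0$. Hence $\hat J_n(k)$ is the sum of a martingale of $L^2$-norm at most $Cn^{1/2}$ and of $U\,EY_1$, where $U:=\sum_je^{ik\cdot S_{j-1}}$. Further,
$$(\varphi(k)-1)U=(e^{ik\cdot S_n}-1)-\sum_je^{ik\cdot S_{j-1}}(e^{ik\cdot\xi_j}-\varphi(k)).$$
Both terms on the right have $L^2$-norm at most $C|k|n^{1/2}$, the second being a martingale. $\square$

LEMMA 4.2. *Under Hypothesis (R), for $L\ge1$,*
$$E\mathbf F^L(J_n)\le C\bigl\{E\mathbf M^L(J_n)+(n^{1/2}+L)L^{d/2}\bigr\},$$
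*where $C$ depends only on $\Sigma$ and an upper bound for $E|\xi_1|^3$.*

PROOF. By Taylor's formula there is a $c$ such that $|1-\varphi(k)|\ge c|k|^2$ for $|k|\le c$. Apply (2.2) with a Schwartz kernel whose Fourier transform is supported in $\{|k|\le c\}$. If $\omega$ is admissible for $\mathbf F^L$, then
$$J_n(\omega')+J_n(dg)\le C\mathbf M^L(J_n)+CL.$$

Expand $\omega=\sum\hat\omega(k)e^{ik\cdot x}$ over $k\in(2\pi/L)\mathbf Z^d$. Let $\hat\omega^\perp(k)$ be the component of $\hat\omega(k)$ orthogonal to $k$. By Parseval's identity,
$$\sum|\hat\omega(k)|^2\le L^2,\qquad\sum_{k\ne0}|k|^2|\hat\omega^\perp(k)|^2\le C.$$
Since $k\cdot\hat J_n(k)=-i(e^{ik\cdot S_n}-1)$, the component of $\hat J_n(k)$ along $k$ has norm at most $2/|k|$. Schwarz's inequality now gives
$$|J_n(\omega*\eta)|\le CL|S_n|+C\Bigl(\sum|k|^{-2}|\hat J_n(k)|^2\Bigr)^{1/2}+CL\Bigl(\sum|k|^{-2}\Bigr)^{1/2},$$
both sums being over $0<|k|\le c$. As $d\ge3$, the last sum is at most $CL^d$. Take expectations and use Lemma 4.1. $\square$

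LEMMA 4.3. *Assume Hypothesis (R) and $L\ge1$. For $R\ge1$ and $j\ge1$,*

(4.1) $$P\{\operatorname{dist}(S_j,L\mathbf Z^d)\le R\}\le CR^d(j^{-d/2}+L^{-d}).$$

*If $1\le s^2\le\tau\le n$, the probability that $J_{\tau,n}$ comes within distance $10s$ of $L\mathbf Z^d$ is at most*

(4.2) $$C\{(s^2/\tau)^{(d-2)/2}+(s^2/m)^{(d-2)/2}\}.$$

PROOF. Choose $c$ with $|\varphi(k)|\le e^{-c|k|^2}$ for $|k|\le c$. Take a Schwartz function $g\ge0$ which is at least one on the unit ball and whose Fourier transform is supported in $\{|k|\le c\}$. By Poisson summation the probability in (4.1) is at most
$$E\sum_{z\in L\mathbf Z^d}g\Bigl(\frac{S_j+z}R\Bigr)\le C(R/L)^d\sum_{k\in(2\pi/L)\mathbf Z^d}e^{-cj|k|^2}\le C(R/L)^d(1+Lj^{-1/2})^d .$$

For (4.2), cover $[\tau,n]$ by stretches of $\lceil s^2\rceil$ steps. The diameter $D$ of the stretch beginning at time $j$ is independent of $S_j$, and $ED^d\le Cs^d$. By (4.1) with $R=10s+D$, this stretch comes within $10s$ of $L\mathbf Z^d$ with probability at most $Cs^d(j^{-d/2}+L^{-d})$. Sum over the stretches and note that $nL^{-d}=m^{-(d-2)/2}$. $\square$

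THEOREM 4.1. *Under Hypothesis (R), let $n,L\to\infty$ with $L^2=O(n)$ and $n=o(L^d)$. Then*

(4.3) $$n^{-1}E\mathbf F^L(J_n)\sim\frac{2\kappa(\Sigma)}{d-2}\log\frac{L^d}n .$$

PROOF. The right side is $\kappa\log m$. Our assumptions give $m\to\infty$, $m=O(L^2)$ and $m=O(n)$.

*Upper estimate.* Let $N:=\lfloor\min(m,n,L^2)\rfloor$, which has the order of $m$. Cut the path into $r:=\lfloor n/N\rfloor$ stretches of $N$ steps and a shorter remainder. By Theorem 3.1 the closed polygons of these stretches and of the remainder have total mean area at most $(\kappa+o(1))n\log m$. The chord of the remainder contributes at most $CLN^{1/2}=O(n)$ in the mean.

The other chords, divided by $N^{1/2}$, form a walk of $r$ steps with covariance $\Sigma$ and uniformly bounded third moments. It lives on the torus of side $L':=LN^{-1/2}\ge1$. We have $L'^2=O(r)$ and $L'^d=O(r)$. By Lemma 4.2 and scaling, these chords contribute $O(Nr)=O(n)$.

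*Lower estimate.* Fix a large integer $K$. Choose integers $u\to\infty$ with $u=o(m)$ and $\log u\sim\log m$, and put
$$N:=Ku,\qquad s:=K^{1/8}u^{1/2},\qquad\lambda:=s/K.$$
Then $\lambda$ is a fixed multiple of $N^{1/2}$. Divide the first $\lfloor n/N\rfloor N$ steps into *pieces* of $N$ steps, and each piece into $K$ *blocks* of $u$ steps. Call a block *good* if

(i) its diameter is at most $s$;

(ii) the diameter of its piece is at most $L/4$;

(iii) the part of $J_n$ outside its piece has, modulo $L\mathbf Z^d$, distance more than $10s$ from the initial point of the block.

By Doob's inequality, (i) fails with probability at most $CK^{-1/4}$, and (ii) with probability at most $CN/L^2=o(1)$. All but a fraction $CK^{-1/2}$ of the blocks begin at least $K^{1/2}u$ steps away from both ends of their piece. For these, (4.2) applied forwards and backwards in time shows that (iii) fails with probability at most $CK^{-1/8}+o(1)$.

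Let $T_b$ be the total area of the triangles of the block $b$. Lemma 2.1 and Schwarz's inequality give, for each piece,

(4.4) $$E\sum_{b\text{ not good}}T_b\le C(K^{-1/16}+o(1))N\log N .$$

Now fix the path. Write $J^i$ for the $i$th piece and $\Gamma^i$ for its closed polygon. Let $\omega_i$ be any smooth form on $\mathbf R^d$ with $|d\omega_i|\le1$ and $|\omega_i|\le\lambda$. Let $G_i$ be the set of initial points of the good blocks of the piece, and put
$$\chi_i(x):=\min\bigl\{1,\ (2-\operatorname{dist}(x,G_i)/(2s))_+\bigr\},\qquad\theta_i:=\chi_i\omega_i,$$
with $\theta_i:=0$ if $G_i$ is empty. By (2.1), $|d\theta_i|\le1+1/K$.

The support of $\theta_i$ lies within $4s$ of $G_i$. By (ii) and $s=o(L)$, its translates by nonzero elements of $L\mathbf Z^d$ meet neither the support itself nor $J^i$. By (iii), modulo $L\mathbf Z^d$ it meets neither the rest of the path nor the support of another $\theta_{i'}$.

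Let $\theta$ be the periodization of $\sum\theta_i$. Then $|d\theta|\le1+1/K$, $|\theta|\le\lambda\le L$, and $J_n(\theta)=\sum J^i(\theta_i)$.

Let $P^i$ be the open polygon formed by the chords of the $K$ blocks of the piece, and $\ell_i$ its length. With $\Gamma_b$ the closed polygon of the block $b$,
$$J^i=\sum_b\Gamma_b+P^i,\qquad\Gamma^i=\sum_b\Gamma_b+P^i-(\text{chord of the piece}).$$
On a good block $\theta_i=\omega_i$ by (i). On any other block $|\Gamma_b(\theta_i-\omega_i)|\le3T_b$. Hence
$$J^i(\theta_i)\ge\Gamma^i(\omega_i)-3\sum_{b\text{ not good}}T_b-3\lambda\ell_i .$$
Taking the supremum over the $\omega_i$, we obtain for every path
$$(1+1/K)\,\mathbf F^L(J_n)\ge\sum_i\Bigl\{\mathbf F_\lambda(\Gamma^i)-3\sum_{b\text{ not good}}T_b-3\lambda\ell_i\Bigr\}.$$

Here $E\mathbf F_\lambda(\Gamma^i)\sim\kappa N\log N$ by Theorem 3.1, and $\lambda E\ell_i=O(N)$. Since $n/N\to\infty$ and $\log N\sim\log m$, (4.4) yields
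$$(1+1/K)\liminf\frac{E\mathbf F^L(J_n)}{n\log m}\ge\kappa-CK^{-1/16}.$$
Let $K\to\infty$. $\square$

For the simple random walk we can cover the remaining range of $n$ as well.

THEOREM 4.2. *For the simple random walk on $\mathbf Z^d$, $d\ge3$, all integers $L\ge3$ and all $n\ge L^2$,*
$$c\log\bigl(1+(L^d/n)^{1/2}\bigr)\le n^{-1}E\mathbf F^L(J_n)\le C\log\bigl(1+(L^d/n)^{1/2}\bigr).$$

PROOF. Put $\rho:=n/L^d$. By Theorem 4.1 there is a $\delta>0$ such that the assertion holds for $\rho\le\delta$. For $\rho\ge\delta$ we must show that $E\mathbf F^L(J_n)$ has the order $(nL^d)^{1/2}$.

Let $J(e)$ be the net number of passages along the edge $e$ of the discrete torus. Then $\mathbf M^L(J_n)=\sum_e|J(e)|$. Testing with bump forms of radius $1/4$ at the midpoints of the edges gives $\mathbf F^L(J_n)\ge c\,\mathbf M^L(J_n)$.

On $[-\pi,\pi]^d$ we have $1-\varphi(k)\ge c|k|^2$, so $E|\hat J_n(k)|^2\le Cn$ there by Lemma 4.1 (trivially at $k=0$). Up to a factor of modulus between $2/\pi$ and $1$, the $j$th component of $\hat J_n(k)$ is the discrete Fourier transform of $J(e)$ on the edges of direction $j$. Parseval's identity gives $E\sum_eJ(e)^2\le Cn$. Hence $E\mathbf M^L(J_n)\le C(nL^d)^{1/2}$, and Lemma 4.2 gives the upper estimate.

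For the lower estimate, start the walk uniformly on the discrete torus and group the steps in fours. Let $N_x$ be the number of groups which start at $x$ and equal $(e_1,e_2,-e_1,-e_2)$ or $(e_2,e_1,-e_2,-e_1)$. These two groups traverse the same square in opposite senses. Given everything else, the senses are independent symmetric signs. Jensen's and Khintchine's inequalities give
$$E|J([x,x+e_1])|\ge cEN_x^{1/2}.$$
We have $EN_x\ge c\rho$. By the Markov property and (4.1), $EN_x^2\le C(1+\rho)EN_x$. Hölder's inequality now yields
$$EN_x^{1/2}\ge(EN_x)^{3/2}(EN_x^2)^{-1/2}\ge c\rho(1+\rho)^{-1/2}.$$
Summing over $x$ completes the proof. $\square$

Finally, regeneration carries the exact asymptotics over to steps driven by a Doeblin process.

COROLLARY 4.1. *Let $(Z_i)$ be a Markov process on a complete separable metric space, with arbitrary initial distribution. Suppose that its transition probabilities satisfy $p(z,\cdot)\ge\varepsilon\nu$ for all $z$, where $\varepsilon>0$ and $\nu$ is a probability measure. Let $\xi$ be a bounded measurable map into $\mathbf R^d$, $d\ge3$, with stationary mean zero. Put $S_n:=\sum_{i=1}^n\xi(Z_i)$, and suppose that $\Sigma:=\lim n^{-1}\operatorname{Cov}S_n$ is nonsingular. Then $A_n/(n\log n)\to\kappa(\Sigma)$ in $L^1$, and (4.3) holds whenever $n,L\to\infty$ with $L^2=O(n)$ and $n=o(L^d)$.*

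PROOF. Use the splitting construction [12]: at each time, independently with probability $\varepsilon$, the new state is drawn from $\nu$. The cycles between these times are i.i.d., with geometric lengths of mean $1/\varepsilon$. The sums of $\xi$ over the cycles fulfill Hypothesis (R), with covariance $\Sigma/\varepsilon$.

Compare the path of $n$ steps with the polygon of the chords of the first $\lfloor\varepsilon n\rfloor$ cycles. The closed polygon of a cycle has area at most $C$ times its squared length, so these polygons contribute $O(n)$ in the mean. What remains of the difference consists of two end stretches, whose total length $\ell$ satisfies $E\ell^2=O(n)$. They change $\mathbf F^L$ by at most $L\ell$. They change the area of the closed polygon by at most $C\ell(\ell+|S_n|)$. Both errors have mean $O(n)$.

Apply Theorems 3.1 and 4.1 to the walk of the cycle sums, and use $\varepsilon\kappa(\Sigma/\varepsilon)=\kappa(\Sigma)$. $\square$
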